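\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Activation Bottleneck: One Triangle Inequality Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden layer with bounded image is called an activation bottleneck.
Toller, Geiger and Hussain proved that a network with such a layer, followed by Lipschitz continuous layers, makes arbitrarily large errors on every function that maps onto an unbounded set.
We prove their theorem in full generality by comparing all targets with one fixed prediction of the network.
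The proof has four sentences, applies the triangle inequality once, and quotes no lemma.
It rests on the same principle as the earlier arguments, takes fewer steps, and gives an explicit lower bound on the error that can hold with equality.
\end{abstract}

\section{Introduction}
The trouble that sigmoidal neural networks (NNs) have with trends has been documented for two decades~\citep{zhang2005}.
Its cause is easy to picture: Saturating units confine the predictions to a fixed range, and a trend eventually leaves that range.
The effect has been measured for the identity function~\citep{trask2018} and for river discharge predicted by Long Short-Term Memory (LSTM) networks~\citep{baste2025}.
On the theoretical side, \citet[Theorem~2]{ziyin2020} show that feedforward $\tanh$ networks converge along every ray, and \citet{vannuland2024} notes that bounded continuous activations can uniformly approximate only bounded functions.

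\citet{toller2024} turned this picture into a theorem that applies to any chain of layers containing an \textit{activation bottleneck} with Lipschitz continuous layers behind it.
Theirs is the closest work to ours, and the only written proof in this generality that we know of.
They first show in a lemma that the network is bounded, and then contrast distances between pairs of predictions with distances between pairs of targets.
In this note, we measure every distance from a single prediction, which merges the two stages into one estimate.

We contribute: 1) A direct proof of the theorem. 2) An extension to layers that are unbounded but grow too slowly. 3) Examples, including one where the estimate is exact. 4) A step-by-step comparison with the earlier arguments.

The theorem was elementary to begin with, so the saving is modest, and we claim no new principle.
That a bounded function cannot stay close to an unbounded one is folklore.
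Multiplying Lipschitz constants layer by layer is also standard; see, e.g., \citet{szegedy2014}.

\section{Theory}
We fix the setting, which is that of \citet{toller2024}, and then state the results.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Definitions}
A symbol such as $\D^n$ stands for an arbitrary subset of $\R^n$, and $\norm{\cdot}$ is the Euclidean norm.
The target is a function $f:\D^n\to\D^m$.
A neural network $g:\D^n\to\D^m$ is a finite composition
\[
  g=\omega\circ h_k\circ\dots\circ h_1\circ\iota ,
\]
in which $\iota$ and $\omega$ are linear layers and the hidden layers $h_1,\dots,h_k$ are arbitrary maps between subsets of Euclidean spaces.
A layer $h$ is Lipschitz continuous with constant $\ell\in[0,\infty)$ if $\norm{h(u)-h(v)}\le \ell\norm{u-v}$ for all $u,v$ in its domain.
For the output layer $\omega$, the operator norm of its weight matrix is such a constant.

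\begin{definition}[Maximum Approximation Error]
The maximum approximation error is the quantity
\[
  \varepsilon^\star_{f,g}=\sup\{\varepsilon\in\R^+ : \norm{f(x)-g(x)}\ge\varepsilon \text{ for some } x\in\D^n\}.
\]
\end{definition}

\begin{definition}[Activation Bottleneck]
When the image of $h_i$ is bounded, i.e., has finite diameter, we say that $g$ has an activation bottleneck in $h_i$.
\end{definition}

\subsection{Results}

\begin{theorem}[\citealp{toller2024}]\label{thm:main}
Suppose that $\D^n$ and $\D^m$ are unbounded and that $f$ maps $\D^n$ onto $\D^m$.
If $g$ has an activation bottleneck in $h_i$ and all later layers are Lipschitz continuous, then $\varepsilon^\star_{f,g}=\infty$.
\end{theorem}

The proof consists of the estimate
\begin{equation}\label{eq:key}
  \norm{f(x)-g(x)}\ \ge\ \norm{f(x)-g(a)}-Ld \qquad (x,a\in\D^n),
\end{equation}
where $d$ is the diameter of the image of $h_i$ and $L$ is the product of the Lipschitz constants of the later layers.
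Informally, the network can move at most $Ld$ away from its prediction at $a$, and whatever distance to the target remains is error.

Measuring from a fixed prediction also works when no layer is bounded.
The next statement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:slow}
Suppose that all layers after $h_i$ are Lipschitz continuous, and write $z=h_i\circ\dots\circ h_1\circ\iota$.
If inputs $x_1,x_2,\dots$ satisfy $\norm{f(x_t)}\to\infty$ and $\norm{z(x_t)}=o(\norm{f(x_t)})$, then
\[
  \frac{\norm{f(x_t)-g(x_t)}}{\norm{f(x_t)}}\longrightarrow 1 .
\]
\end{proposition}

Such a network is asymptotically no more accurate than the constant prediction $0$.

\section{Examples}
We illustrate the results by hand on the task of continuing a straight line, where $f(x)=x+1$ on $\R$.
Unless stated otherwise, $\iota$ and $\omega$ are the identity.
\begin{itemize}
\item Networks with a bottleneck:
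1) Let $h_1(u)=\min\{\max\{u+1,0\},d\}$ with $d>0$ be the only hidden layer, and take $a=-1$.
Then $L=1$ and $g(a)=0$.
For every $x\ge d-1$, both sides of~\eqref{eq:key} equal $x+1-d$, so the term $Ld$ cannot be reduced in general.
2) Let $h_1$ be a standard LSTM with $q$ units, and let $\omega(u)=w^\top u+b$.
Each unit outputs a logistic gate times a $\tanh$ value, so $d\le2\sqrt q$.
Whatever weights training produces, the error at $x$ is at least $\lvert x+1-g(0)\rvert-2\sqrt q\,\norm{w}$.

\item Networks outside the scope of Theorem~\ref{thm:main}:
1) Let $h_1=\operatorname{arsinh}$ be the only hidden layer, with any linear $\omega$.
The image of $h_1$ is all of $\R$, but $z(t)=O(\log t)$.
By Proposition~\ref{prop:slow}, the relative error along $x_t=t$ still tends to $1$.
2) Let $h_1=\tanh$, and let $h_2(u)=\operatorname{artanh}(u)+1$ on $(-1,1)$, following the inverse-sigmoid remedy of \citet{toller2024}.
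Then $g=f$, so mere continuity of the later layers would not suffice in Theorem~\ref{thm:main}.
\end{itemize}

\section{Discussion}
\paragraph{Link to the original proof.}
\citet{toller2024} obtain their lemma by passing to the last bounded layer and invoking the fact that Lipschitz maps preserve boundedness.
They then bound $\norm{g(u)-g(v)}$ over all pairs of inputs and choose a pair for which $\norm{f(u)-f(v)}$ is large.
The passage from these two facts to a large error is left implicit.
It can be completed by writing
\[
  \norm{f(u)-f(v)}\le\norm{f(u)-g(u)}+\norm{g(u)-g(v)}+\norm{g(v)-f(v)}
\]
and selecting whichever of $u,v$ has the larger error.
Our proof needs no change of layer, no pair of targets and no selection.
The work of their lemma is done by the bound $\norm{g(x)-g(a)}\le Ld$, which we read off from the definition of a Lipschitz constant.

\paragraph{Link to the folklore argument.}
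The shortest alternative we know is to say that $g$ is bounded and $f$ is not, so that $f-g$ is not.
Written out for the present setting, this argument first derives $\norm{g(x)-g(a)}\le Ld$.
It then uses the triangle inequality to get $\norm{g(x)}\le M$ with $M=\norm{g(a)}+Ld$, and uses it again to get $\norm{f(x)-g(x)}\ge\norm{f(x)}-M$.
Our proof is this argument centered at $g(a)$ instead of the origin, which removes the middle step.

\paragraph{What the proof uses.}
Surjectivity and the unboundedness of $\D^m$ enter only through the fact that $f$ has an unbounded image, and $\D^n$ need only be nonempty.
Nothing is required of the layers before $h_i$.
For practitioners, Proposition~\ref{prop:slow} adds that replacing a sigmoid with an unbounded activation is not always a cure: Ahead of Lipschitz layers, the hidden values must keep pace with the target.

\appendix
\section{Proofs}\label{app:proofs}

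\subsection{Proof of Theorem~\ref{thm:main}}
The claim is: \textit{If $f$ maps the unbounded set $\D^n$ onto the unbounded set $\D^m$, the image of $h_i$ is bounded, and all later layers are Lipschitz continuous, then $\varepsilon^\star_{f,g}=\infty$.}

\begin{proof}
Fix $a\in\D^n$, let $d<\infty$ be the diameter of the image of $h_i$, and let $L<\infty$ be the product of the Lipschitz constants of $h_{i+1},\dots,h_k,\omega$.
For any $x\in\D^n$, the network inputs $x$ and $a$ produce outputs of $h_i$ that are at most $d$ apart, and each later layer multiplies this distance by at most its Lipschitz constant.
Hence
\[
  \norm{f(x)-g(x)}\ \ge\ \norm{f(x)-g(a)}-\norm{g(x)-g(a)}\ \ge\ \norm{f(x)-g(a)}-Ld .
\]
As $f(x)$ runs through the unbounded set $\D^m$, the right-hand side takes arbitrarily large values, so $\varepsilon^\star_{f,g}=\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:slow}}
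The claim is: \textit{If all layers after $h_i$ are Lipschitz continuous, $\norm{f(x_t)}\to\infty$, and $\norm{z(x_t)}=o(\norm{f(x_t)})$, then the relative error at $x_t$ tends to $1$.}

\begin{proof}
Take $a$ and $L$ as above.
Following the two inputs through the later layers gives $\norm{g(x_t)-g(a)}\le L\norm{z(x_t)-z(a)}$.
Therefore
\[
  \bigl\lvert\,\norm{f(x_t)-g(x_t)}-\norm{f(x_t)}\,\bigr\rvert
  \ \le\ \norm{g(x_t)}
  \ \le\ \norm{g(a)}+L\norm{z(a)}+L\norm{z(x_t)} .
\]
The right-hand side is $o(\norm{f(x_t)})$, and dividing by $\norm{f(x_t)}$ finishes the proof.
\end{proof}

\end{document}
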